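# Convergence of Message-Passing for Convex Free Energies from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate marginals of a graphical model can be obtained by minimizing a convex free energy. Hazan and Shashua (2008) gave a sequential and a parallel message-passing algorithm that reach the global minimum on every factor graph. Their argument builds a Fenchel dual for each algorithm and then takes convergence from a theorem of Tseng. In this paper we prove the result directly from the update formulas, for both algorithms at once. One identity writes the free energy as a constant, read off the algorithm's normalizers, plus Kullback–Leibler divergences. It gives both the progress of an update and the optimality of the limit. The proof uses no duality and no outside convergence theorem, and it allows potentials with zeros.

## 1 Introduction

Marginals of a graphical model are usually too expensive to compute exactly, and belief propagation (BP) is the standard way to estimate them. Its fixed points are stationary points of the Bethe free energy (Yedidia et al., 2005). On a graph with cycles that function need not be convex, and the iteration need not settle. *Convex free energies*, such as the tree-reweighted one (Wainwright et al., 2005), remove the first problem.

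Hazan and Shashua (2008), referred to below as HS, removed the second. Their main result is that two BP-like algorithms converge to the global minimum of any convex free energy. They recast the problem as $\min f+\sum_i h_i$, interpret each algorithm as block ascent on its own dual program, and invoke the convergence theorem of Tseng (1993). The message formulas come from a further calculation, which they omit. The long version (Hazan & Shashua, 2010) treats the sequential algorithm in detail, again through dual block ascent.

More direct arguments exist for neighboring algorithms. Meltzer et al. (2009) use reparameterization to obtain a monotone bound made of log-normalizers. Their framework requires non-negative counting numbers and includes the algorithm of Heskes (2006), but, as they point out, not that of HS. Globerson and Jaakkola (2007) relate dual progress to a reparameterization by conditional distributions, for a different algorithm on pairwise models. Lee et al. (2019) measure the progress of entropy-regularized message passing by Hellinger distances.

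In this paper we show that the theorem of HS follows from one short calculation and compactness. Besides the reparameterization viewpoint, we borrow two ideas from iterative scaling. Evaluating a divergence identity at a cluster point of the iterates is the method of Csiszár (1975). Keeping the mass of a simultaneous update at most one by the arithmetic–geometric mean inequality is due to Darroch and Ratcliff (1972). Our contribution is the identity at a single node (Lemma 2), which lets these ideas handle the conditional entropies and both schedules of HS.

The whole proof is in Sections 2–4. The Appendix, on which it does not depend, treats the abstract problem $\min f+\sum_i h_i$.

## 2 Terminology and Problem Setup

Let $x_1,\dots,x_n$ take finitely many values, and let $P(\mathbf x)\propto\prod_\alpha\psi_\alpha(\mathbf x_\alpha)$, where $\psi_\alpha\ge0$ and the product is not identically zero. We write $N(\alpha)$ for the variables of factor $\alpha$ and $N(i)$ for the factors containing variable $i$. These sets are non-empty. Two factors may share any number of variables.

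For non-negative vectors, $u\ll v$ means that $v$ is positive wherever $u$ is. For a probability vector $u$, let $\langle u,g\rangle=\sum_{x:u(x)>0}u(x)g(x)$, and put
$$H(u)=-\langle u,\ln u\rangle,\qquad D(u\|v)=\langle u,\ln(u/v)\rangle\quad\text{for }u\ll v.$$
We need two facts about $D$. First, if $u$ is fixed and $v\to u$, then $D(u\|v)\to0$, because only the positive entries of $u$ take part. Second, if $v$ has total mass at most one, then $-\ln s\ge1-s$ with $s=\sqrt{v/u}$ gives
$$D(u\|v)\ \ge\ 2-2\sum_x\sqrt{u(x)v(x)}\ \ge\ \sum_x\Big(\sqrt{u(x)}-\sqrt{v(x)}\Big)^2. \tag{1}$$

A family of distributions $y_\alpha(\mathbf x_\alpha)$ is *consistent at $i$* if all $y_\alpha$ with $\alpha\in N(i)$ have the same marginal $y_i(x_i)$. Given $c_\alpha>0$ and $c_i,c_{i\alpha}\ge0$, the convex free energy is $F=\sum_\alpha f_\alpha+\sum_ih_i$, where
$$
\begin{aligned}
f_\alpha(y)&=-\langle y_\alpha,\ln\psi_\alpha\rangle-c_\alpha H(y_\alpha),\\
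h_i(y)&=-c_iH(y_i)-\sum_{\alpha\in N(i)}c_{i\alpha}\big(H(y_\alpha)-H(y_i)\big).
\end{aligned}\tag{2}
$$
The task is to minimize $F$ over the families that are consistent at every $i$. Such a family is *feasible* if $y_\alpha\ll\psi_\alpha$ for all $\alpha$; otherwise its energy is $+\infty$. The marginals of $P$ are feasible.

Multiplying a potential by a positive constant shifts $F$ by a constant. In the algorithm below it rescales the messages and leaves the beliefs unchanged. We therefore assume that each $\psi_\alpha^{1/c_\alpha}$ has mass at most one.

## 3 A Common Form for the Sequential and Parallel Algorithms

Both algorithms run in rounds, each with a set $S$ of active variable nodes, and use a fixed weight $\rho$.

- **Sequential:** $\rho=1$, and $S$ runs cyclically through $\{1\},\dots,\{n\}$.
- **Parallel:** $\rho=1/n$, and $S=\{1,\dots,n\}$.

In this notation Algorithms 1 and 2 of HS are the same rule. With $f=\sum_\alpha f_\alpha$, start from $\lambda=0$ and perform, simultaneously for $i\in S$,
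$$
\mu_i=\rho\sum_j\lambda_j-\lambda_i,\qquad
b^i=\operatorname*{argmin}_y\big\{\rho f(y)+h_i(y)+\mu_i^\top y\big\},\qquad
\lambda_i\leftarrow-\mu_i-\rho\nabla f(b^i). \tag{3}
$$
The minimum is over families consistent at $i$. We work with the explicit form of this rule, in which $n_{i\to\alpha}\propto e^{-\lambda_{i\alpha}}$. The remark at the end of Section 4 verifies that the two forms agree.

**Algorithm 1 (Message-Passing)** *Let $\hat c_{i\alpha}=\rho c_\alpha+c_{i\alpha}$ and $\hat c_i=c_i+\rho\sum_{\alpha\in N(i)}c_\alpha$. Start from $n_{i\to\alpha}(\mathbf x_\alpha)=1$, and at all times let*
$$B_\alpha=\Big(\psi_\alpha\prod_{j\in N(\alpha)}n_{j\to\alpha}\Big)^{1/c_\alpha}. \tag{4}$$
*In each round, using the values of $B$ at the start of the round, compute for $i\in S$ and $\alpha\in N(i)$:*
$$
\begin{aligned}
&\text{(a)}\quad \phi_{i\alpha}=\frac{B_\alpha^{\rho c_\alpha}}{n_{i\to\alpha}},\qquad
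m_{\alpha\to i}(x_i)=\sum_{\mathbf x_\alpha\setminus x_i}\phi_{i\alpha}(\mathbf x_\alpha)^{1/\hat c_{i\alpha}},\\
&\text{(b)}\quad b_i=\frac1{Z_i}\prod_{\beta\in N(i)}m_{\beta\to i}^{\hat c_{i\beta}/\hat c_i},\qquad
b^i_\alpha=b_i\,\frac{\phi_{i\alpha}^{1/\hat c_{i\alpha}}}{m_{\alpha\to i}},\\
&\text{(c)}\quad n_{i\to\alpha}\leftarrow\frac{(b^i_\alpha)^{\rho c_\alpha}}{\phi_{i\alpha}}.
\end{aligned}
$$
*Here $Z_i$ normalizes $b_i$, and $0/0$ is read as $0$. An inactive node keeps its last values.*

The beliefs $b^i=(b^i_\alpha)_{\alpha\in N(i)}$ are consistent at $i$, with common marginal $b_i$. The convention on $0/0$ matters only when some potential has a zero.

For $\rho=1$ this is Fig. 2 of HS. For $\rho=1/n$ it is their Fig. 3, up to misprints: that figure twice leaves the potential outside the power $1/n$, and its caption repeats the sequential constants. We follow their Algorithm 2, from which the figure is derived.

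Let a prime denote a value after the round. By steps (a) and (c), the newly computed beliefs satisfy
$$
n'_{i\to\alpha}=n_{i\to\alpha}\Big(\frac{b^i_\alpha}{B_\alpha}\Big)^{\rho c_\alpha},
\qquad\text{hence}\qquad
B'_\alpha=B_\alpha^{\,1-\rho|S\cap N(\alpha)|}\prod_{i\in S\cap N(\alpha)}(b^i_\alpha)^\rho. \tag{5}
$$
Under either schedule, then, $B'_\alpha$ is a weighted geometric mean of $B_\alpha$ and the new beliefs.

**Lemma 1** *Every round is well defined. At all times $B_\alpha$ has mass at most one, and $y_\alpha\ll B_\alpha$ for every feasible $y$.*

**Proof:** Both properties hold initially. Suppose they hold before a round. Wherever $n_{i\to\alpha}$, $m_{\alpha\to i}$ or $\phi_{i\alpha}$ vanishes, so does the numerator above it. For feasible $y$ we have $y_\alpha\ll\phi_{i\alpha}$, and so $y_i\ll m_{\alpha\to i}$, for all $\alpha\in N(i)$. Therefore $Z_i>0$ and $y_\alpha\ll b^i_\alpha$, and eqn. 5 gives $y_\alpha\ll B'_\alpha$. The mass bound follows from eqn. 5 and the arithmetic–geometric mean inequality. □

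## 4 Convergence for Convex Free Energies

**Theorem 1** *For any factor graph and any $c_\alpha>0$, $c_i,c_{i\alpha}\ge0$, the convex free energy has a unique minimizer $b^*$. Under both the sequential and the parallel schedule, $b^i_\alpha\to b^*_\alpha$, $b_i\to b_i^*$ and $B_\alpha\to b^*_\alpha$.*

For a node that has been updated at least once, put $a_i=-\hat c_i\ln Z_i$ and
$$R_i(y)=c_iD(y_i\|b_i)+\sum_{\alpha\in N(i)}c_{i\alpha}\Big[D(y_\alpha\|b^i_\alpha)-D(y_i\|b_i)\Big].$$
Each bracket is the average, under $y_i$, of the divergences $D\big(y_\alpha(\cdot\,|x_i)\,\|\,b^i_\alpha(\cdot\,|x_i)\big)$. Hence $R_i\ge0$. Also $R_i(b^i)=0$.

**Lemma 2** *If $y$ is consistent at $i$ and $y_\alpha\ll n_{i\to\alpha}$ for all $\alpha\in N(i)$, then*
$$h_i(y)+\sum_{\alpha\in N(i)}\langle y_\alpha,\ln n_{i\to\alpha}\rangle=a_i+R_i(y). \tag{6}$$

**Proof:** Wherever $n_{i\to\alpha}>0$, step (b) gives $\phi_{i\alpha}=(m_{\alpha\to i}\,b^i_\alpha/b_i)^{\hat c_{i\alpha}}$, so step (c) reads
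$$n_{i\to\alpha}=\Big[b_i^{\rho c_\alpha}\,m_{\alpha\to i}^{-\hat c_{i\alpha}}\Big]\,(b^i_\alpha/b_i)^{-c_{i\alpha}}.$$
The factors in square brackets depend only on $x_i$. Their product over $\alpha\in N(i)$ is $b_i^{\hat c_i-c_i}(Z_ib_i)^{-\hat c_i}=e^{a_i}b_i^{-c_i}$. Since the $y_\alpha$ share the marginal $y_i$,
$$\sum_{\alpha\in N(i)}\langle y_\alpha,\ln n_{i\to\alpha}\rangle
=a_i-c_i\langle y_i,\ln b_i\rangle-\sum_{\alpha\in N(i)}c_{i\alpha}\Big(\langle y_\alpha,\ln b^i_\alpha\rangle-\langle y_i,\ln b_i\rangle\Big).$$
Adding $h_i(y)$ from eqn. 2 gives eqn. 6. □

**Proof of Theorem 1:** Consider the rounds after every node has been updated once.

*A lower bound.* By Lemma 1 and eqn. 4, Lemma 2 applies to every feasible $y$. Sum eqn. 6 over $i$ and substitute $\sum_{i\in N(\alpha)}\ln n_{i\to\alpha}=c_\alpha\ln B_\alpha-\ln\psi_\alpha$ to obtain
$$F(y)=\sum_ia_i+\sum_iR_i(y)+\sum_\alpha c_\alpha D(y_\alpha\|B_\alpha). \tag{7}$$
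The last two sums have non-negative terms, so $\sum_ia_i\le F(y)$.

*Progress.* When node $i$ is updated, take $y$ to be its new belief $b^i$. We have $b^i_\alpha\ll n'_{i\to\alpha}\ll n_{i\to\alpha}$, so eqn. 6 holds for this $y$ both before and after the update. The term $R_i(y)$ is non-negative before and zero after. Subtracting the two equations and using eqn. 5,
$$a_i'-a_i\ \ge\ \rho\sum_{\alpha\in N(i)}c_\alpha D(b^i_\alpha\|B_\alpha)\ \ge\ 0. \tag{8}$$
Thus every $a_i$ is non-decreasing. Their sum is bounded above, so each of them converges.

By eqns. 8 and 1, $b^i_\alpha-B_\alpha\to0$ along the rounds in which $i$ is active. A geometric mean lies between its smallest and largest argument, so eqn. 5 gives $B'_\alpha-B_\alpha\to0$. Every node is active at least once in any $n$ consecutive rounds. Hence, along all rounds,
$$b^i_\alpha-B_\alpha\to0\qquad\text{for all }i\text{ and }\alpha\in N(i). \tag{9}$$

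*The limit.* Choose a subsequence along which the bounded vectors $B$ converge, say to $\bar b$. By eqn. 9, $b^i_\alpha\to\bar b_\alpha$ along it, so $\bar b$ is a family of distributions consistent at every $i$. It vanishes wherever the potentials do, because $B$ does. Hence it is feasible.

Put $y=\bar b$ in eqn. 7. Along the subsequence, the second argument of every divergence tends to its fixed first argument, so every divergence tends to zero. Therefore
$$F(\bar b)=\lim\sum_ia_i,$$
and the lower bound shows that $\bar b$ is a minimizer.

Finally, let $b^*$ be any minimizer. By eqn. 7, along the whole sequence,
$$\sum_\alpha c_\alpha D(b^*_\alpha\|B_\alpha)\le F(b^*)-\sum_ia_i\to0.$$
So $B\to b^*$ by eqn. 1, which also shows that $b^*$ is unique. The beliefs converge by eqn. 9. □

**Remark.** Lemma 2 also shows that Algorithm 1 is eqn. 3. Take positive potentials, so that the gradients in eqn. 3 exist, and set $\lambda_{i\alpha}=-\ln n_{i\to\alpha}$. The part of the objective in eqn. 3 that involves the factors in $N(i)$ is
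$$h_i(y)-\sum_{\alpha\in N(i)}\big(\langle y_\alpha,\ln\phi_{i\alpha}\rangle+\rho c_\alpha H(y_\alpha)\big)
=a_i+R_i(y)+\rho\sum_{\alpha\in N(i)}c_\alpha D(y_\alpha\|b^i_\alpha),$$
by step (c) and eqn. 6, with the new values on the right. Its unique minimizer is the $b^i$ of step (b). The update of $\lambda_{i\alpha}$ is then the negative logarithm of step (c), up to an additive constant that affects no minimizer. For $\alpha\notin N(i)$, the minimizer is $B_\alpha$ normalized, and $\lambda_{i\alpha}$ is a constant vector.

## 5 Summary and Discussion

The proof uses one identity three times. At an arbitrary feasible point it gives a lower bound. At the new local belief it shows that the bound increases. At a cluster point it shows that the bound becomes tight.

The only logarithms passed to the limit are those of beliefs, on the support of a fixed distribution. The messages therefore need not stay bounded, and the minimizer may lie on the boundary of the constraint set. Even the convexity of $F$ is never invoked: the sign conditions on $c_\alpha,c_i,c_{i\alpha}$ enter only to make the updates well defined and the weights of the divergences non-negative.

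The schedule was used in two ways only: each node is active at bounded intervals, and $\rho|S\cap N(\alpha)|\le1$ for every factor. Theorem 1 holds for every schedule with these properties. For example, on a pairwise model all nodes may be updated in parallel with $\rho=1/2$ in place of $1/n$. The argument gives no rate of convergence.

## A Both Schedules for the Abstract Problem $\min f+\sum_ih_i$

HS also propose eqn. 3 for general convex functions, with the minimum taken over $\mathbb R^m$. The same plan proves convergence there, with tangent planes in place of Lemma 2.

**Theorem 2** *Let $f:\mathbb R^m\to\mathbb R$ be strictly convex and differentiable, with $f(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Let each $h_i$ be proper, convex, lower semicontinuous, and continuous on its domain. Suppose the domains have a common point $z$ that lies in the relative interior of each non-polyhedral domain. Then, under either schedule, every $b^i$ in eqn. 3 converges to the unique minimizer of $F=f+\sum_ih_i$.*

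The statement spells out regularity conditions that HS leave implicit. Growth and lower semicontinuity make the minima in eqn. 3 exist. The point $z$ is the usual qualification for Fenchel duality. Without it, the optimal dual vectors in their Theorems 2 and 3 need not exist, as projection onto two tangent discs shows. We make no claim in that case, although Euclidean projection is known not to need the condition (Boyle & Dykstra, 1986).

Theorem 2 is essentially a case of Tseng (1993). The device in Section A.2, moving a fixed feasible direction to nearby iterates, also comes from the dual ascent literature.

### A.1 The Lower Bound and Its Progress

Let $D_f(y,u)=f(y)-f(u)-\nabla f(u)^\top(y-u)$. This function is continuous, non-negative, and zero only when $y=u$. The first-order condition for the minimum in eqn. 3 says that, with the updated $\lambda_i$,
$$\ell_i(y):=h_i(b^i)+\lambda_i^\top(y-b^i)\le h_i(y)\qquad\text{for all }y.$$
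Once every node has been updated, put $M=f+\sum_i\ell_i\le F$. Let $B$ be the minimizer of $M$ and $q$ its minimum, so that $M=q+D_f(\cdot,B)$.

In the next round, for $i\in S$, the function $\rho M+\ell'_i-\ell_i$ is $\rho f$ plus an affine function. At the new $b^i$ its gradient vanishes, by eqn. 3. Its value there is at least $\rho M(b^i)$, because $\ell_i'(b^i)=h_i(b^i)\ge\ell_i(b^i)$. Since $\rho|S|=1$, these functions sum to $M'$, and so
$$F(y)\ \ge\ M'(y)\ \ge\ q+\rho\sum_{i\in S}\big[D_f(b^i,B)+D_f(y,b^i)\big]. \tag{10}$$
Taking $y=B'$ shows that $q$ increases to a limit $q_\infty\le\inf F$, and that $D_f(b^i,B)$ and $D_f(B',b^i)$ tend to zero for active $i$.

By eqn. 10 at $y=z$ and by $M(z)\le F(z)$, all the points $b^i$ and $B$ lie in one set $\{u:D_f(z,u)\le C\}$. This set is bounded. Indeed, the tangent plane of $f$ at such a $u$ is at least $f(z)-C$ at $z$ and lies below $f$ on the unit ball around $z$. Its slope therefore has norm at most some constant $K$. Then $f(u)\le f(z)+K\|u-z\|$, and the growth of $f$ bounds $u$.

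By compactness, $b^i-B\to0$ and $B'-b^i\to0$ for active $i$. As in eqn. 9, it follows that $b^i-B\to0$ along all rounds.

### A.2 The Limit

Take a subsequence along which $B$, and hence every $b^i$, tends to some $\bar b$. Put $h_0=f$ and $b^0=B$, and let $\ell_0$ be the tangent plane of $f$ at $B$. Then $\sum_{i=0}^n\ell_i$ is the constant $q$. Fix $0<\theta<1$ and set
$$w=(1-\theta)\bar b+\theta z,\qquad w^i=w+2(b^i-\bar b).$$
The domain of $h_i$ contains $w$, and it eventually contains $w^i$:

- Suppose $z$ is in its relative interior. The open segment from a relative interior point of a convex set to a point of its closure lies in the relative interior (Rockafellar, 1970, Theorem 6.1). So $w$ lies there, and $w^i\to w$ within the affine hull.
- Suppose the domain is a polyhedron. A defining inequality that is strict at $w$ eventually holds at $w^i$. One that is tight at $w$ is also tight at $\bar b$, so it holds at $w^i$ because it holds at $b^i$.

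Each $b^i$ is the midpoint of $w^i$ and the common point $2\bar b-w$. Hence
$$q=\sum_{i=0}^n\ell_i(2\bar b-w)=\sum_{i=0}^n\big[2\ell_i(b^i)-\ell_i(w^i)\big]\ \ge\ \sum_{i=0}^n\big[2h_i(b^i)-h_i(w^i)\big].$$
Lower semicontinuity at $\bar b$ and continuity at $w$ give $q_\infty\ge2F(\bar b)-F(w)$. In particular $F(\bar b)$ is finite, and by convexity
$$q_\infty\ge F(\bar b)-\theta\big(F(z)-F(\bar b)\big).$$
Letting $\theta\to0$ yields $F(\bar b)\le q_\infty\le\inf F$. Every cluster point is thus a minimizer, and the minimizer is unique by strict convexity. The iterates are bounded, so they converge to it. □

The absence of a duality gap in Theorems 2 and 3 of HS is now a consequence. The conjugate of $h_i$ satisfies $h_i^*(\lambda_i)=-\ell_i(0)$, so $q$ is the value of both of their dual programs at the current $\lambda$, with $\mu_i=\frac1n\sum_j\lambda_j-\lambda_i$ in the second. We have just shown that $q\to\min F$.
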